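# ONE BIT OF MEMORY ATTAINS THE BEST POLYNOMIAL ORDER OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controlled Markov system is to be run so that a given distribution π is preserved at every step. We determine the best polynomial order of convergence in total variation over all such policies, which may depend on time and on the whole past. Provided that some admissible memoryless policy is irreducible and aperiodic, this order is given by an $L^1$ inequality for the one-step drift. It is attained by a time-homogeneous policy which stores a single bit. Without the bit, half of the order can be lost.

For accept–reject samplers with a nonatomic target, and a proposal density bounded below on some set $C\times C$ of positive measure, no memory is needed. A nonreversible acceptance function then attains the best order of any π-preserving sampler using that proposal. For Gaussian increments and a Student target in any dimension, this is at least twice the order of every reversible rule. The optimal rules are obtained by duality and are not explicit.

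*AMS subject classifications.* 60J05, 60J22, 90C40.

*Key words and phrases.* Markov chains, polynomial convergence, lifting, Markov control, nonreversible Metropolis algorithm, Gibbs sampler, independence sampler.

## 1. Introduction

This paper asks how fast a polynomially convergent Markov chain can be made, and how much memory this takes. Jarner and Roberts (2002) showed that, for a ψ-irreducible aperiodic chain, the drift condition

$$PV\le V-cV^\alpha+b\mathbb 1_C \tag{1}$$

with $C$ petite gives convergence of order $\alpha/(1-\alpha)$ in total variation. Their result was extended by Douc, Fort, Moulines and Soulier (2004), and drift conditions for lower bounds are given by Brešar, Mijatović and Roberts (2026). In these works the kernel is fixed. The designer of an algorithm, however, may choose which coordinate to update or whether to accept a proposal, and may base the choice on everything seen so far.

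Suppose that choosing the action $a$ in the state $x$ produces a new state with law $p(x,a;\cdot)$. We consider all policies under which $X_n$ has law π for every $n$, and we measure convergence by

$$d(n)=\int\pi(dx)\,\big\|\mathsf P(X_n\in\cdot\mid X_0=x)-\pi\big\|. \tag{2}$$

Write $L\phi(x,a)=\phi(x)-\int p(x,a;dy)\phi(y)$, and let

$$\varepsilon_\mu(t)=\sup_{0\le\phi\le1}\big\{\pi(|\phi-\pi(\phi)|)-t\,\mu(|L\phi|)\big\},\qquad \varepsilon(t)=\inf_\mu\varepsilon_\mu(t), \tag{3}$$

where μ ranges over the permitted joint laws of state and action.

Our first main result is Theorem 3.2. Every policy has $d(n)\ge\varepsilon(n)$. Conversely, if some permitted memoryless policy is irreducible and aperiodic, then there is a time-homogeneous policy with one bit of memory such that, for every $\beta>0$,

$$\varepsilon(t)=O(t^{-\beta})\quad\Longrightarrow\quad d(n)=O\big((n/\log^2n)^{-\beta}\big).$$

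For fixed μ the best order is therefore the supremum of $\alpha/(1-\alpha)$ over the exponents $0\le\alpha<1$ for which

$$\pi(|\phi-\pi(\phi)|)\le K\,\mu(|L\phi|)^\alpha,\qquad 0\le\phi\le1. \tag{4}$$

Thus (4) plays the part of (1) for the optimally controlled chain, and is necessary as well as sufficient. In particular, two copies of the state space give the best order of any lift of an irreducible aperiodic chain. For a Gibbs sampler this order is reached merely by choosing which coordinate to update next.

Our second main result, Theorem 4.2, removes the bit for accept–reject samplers. It assumes that π is nonatomic and that the proposal has a density which is bounded below on some $C\times C$ with $\pi(C)>0$. An ordinary acceptance function $a(x,y)$ then attains the best order of all π-preserving samplers using that proposal. Peskun (1973) identified the best reversible acceptance rule for asymptotic variance. Theorem 4.2 answers the corresponding question for polynomial order, without reversibility.

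The closest earlier work concerns lifts. Gustafson (1998) and Diaconis, Holmes and Neal (2000) accelerated particular chains with a direction variable. Liu, Zhou and Livingstone (2026) proved that Gustafson's guided walk doubles the order of the Metropolis algorithm for polynomial tails on $\mathbb R$. Chen, Lovász and Pak (1999) showed that the best lift of a finite chain is governed by conductance, up to a logarithm. Their lift stores a whole path; see also Apers, Ticozzi and Sarlette (2017). We take from them the idea of building a fast chain from a flow. Gao, Roberts and Wang (2026) limit the gain from lifting subgeometric diffusions, using an $L^2$ relative of (3). Such weak inequalities go back to Röckner and Wang (2001).

In control theory it is classical that memoryless policies reproduce state–action frequencies [see Borkar (1988)]. Example 5.1 shows that they need not reproduce the order of convergence. Nonreversible acceptance functions were constructed by Bierkens (2016).

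Section 2 contains definitions and two criteria for convergence. Controlled chains are treated in Section 3 and acceptance functions in Section 4. Section 5 considers the Gibbs sampler, random walk proposals and the independence sampler, and shows that no finite memory suffices for geometric rates.

## 2. Definitions and two convergence criteria

All measurable spaces are standard Borel, and $\|\nu\|=\sup_{|g|\le1}|\nu(g)|$. The positive constants $c$ and $K$ may change from line to line. We write $\tau_C=\min\{n\ge1:X_n\in C\}$.

A *rate function* is a nondecreasing unbounded $r:[0,\infty)\to[1,\infty)$ with $\sup_t r(2t)/r(t)<\infty$. It grows at most polynomially, and

$$r_j(t)=r\big(t/\log^j(t+e^j)\big)$$

is again a rate function. The *order* of a bounded function $u\ge0$ is the supremum of those $\beta\ge0$ for which $u(n)=O(n^{-\beta})$. The order of a process is that of (2). A kernel $P$ with invariant probability π *converges at rate $r$* if

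$$\int\pi(dx)\|P^n(x,\cdot)-\pi\|=O(1/r(n))$$

and, in addition, $\|P^n(x,\cdot)-\pi\|=O(1/r(n))$ for π-almost every $x$.

We use the following observation repeatedly. Let $u\ge0$ be nonincreasing and let $j\ge2$ be an integer. Then

$$u(jn)\le\vartheta u(n)+O(1/r(n))\ \text{ for each }\vartheta>0\quad\Longrightarrow\quad u(n)=O(1/r(n)). \tag{5}$$

Indeed, for small ϑ the numbers $v_i=r(j^i)u(j^i)$ eventually satisfy $v_{i+1}\le v_i/2+K$.

A ψ-irreducible aperiodic kernel with invariant probability π has a set $C$ with $\pi(C)>0$, a probability ν with $\nu(C)>0$, an integer $k\ge1$ and $\delta>0$ such that

$$P^j(x,\cdot)\ge\delta\nu,\qquad x\in C,\ k\le j\le2k; \tag{6}$$

see Meyn and Tweedie (1993), Sections 5.2 and 5.4.

The next result is a version of the known relation between regeneration and mixing [Bolthausen (1982)]. We prove the form needed here, using the splitting of Nummelin (1984).

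**PROPOSITION 2.1.** *Suppose $P$ has invariant probability π and satisfies (6), with $\pi(C)>0$ and $\nu(C)>0$. If $\mathsf P_\pi(\tau_C>n)=O(1/r(n))$, then $P$ converges at rate $r$.*

**PROOF.** Put $R=P^k-\delta\mathbb 1_C\otimes\nu$ and $u(n)=\pi R^n1$. Let $\rho(x,\cdot)\le1$ be a jointly measurable density of $\delta\mathbb 1_C(x)\nu$ with respect to $P^k(x,\cdot)$. With $W_i=1-\rho(X_{ik},X_{(i+1)k})$ we have $u(n)=\mathsf E_\pi[W_0\cdots W_{n-1}]$.

Suppose σ is a stopping time with $X_\sigma\in C$, and let $ik$ be the multiple of $k$ in $[\sigma+k,\sigma+2k)$. By (6),

$$\mathsf E[W_i\mid\mathcal F_\sigma]\le\omega:=1-\delta^2\nu(C)<1,$$

and $W_i$ is determined by time $\sigma+3k$. Fix $N$, put $l=\lfloor n/N\rfloor$, and consider $N$ consecutive blocks of length $lk$ starting at time $nk$. Either every block has a visit to $C$ in its first $(l-3)k$ steps, or some block does not. Conditioning successively on the blocks gives, for large $n$,

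$$u(2n)\le\omega^Nu(n)+N\,\mathsf P_\pi\big(\tau_C>(l-3)k\big).$$

Hence $u(n)=O(1/r(n))$ by (5).

Let $c_0=\delta\pi(C)$. Iterating $\pi=\pi R+c_0\nu$ gives

$$\pi=c_0\sum_{j\ge0}\nu R^j,\qquad u(n)=c_0\sum_{j\ge n}\nu R^j1. \tag{7}$$

Moreover $\nu P^{kn}=\sum_{j\le n}z_{n-j}\nu R^j$, where $(z_n)$ is a renewal sequence with mean increment $1/c_0$ and $z_1=\delta\nu(C)>0$. By the renewal theorem, $b(n)=\|\nu P^{kn}-\pi\|$ decreases to $0$. Decomposing at the first regeneration yields

$$\|P^{2kn}(x,\cdot)-\pi\|\le2R^n1(x)+b(n). \tag{8}$$

The signed measure $\nu P^{kn}-\pi$ has total mass zero and a π-density bounded uniformly in $n$. Integrating (8) against its variation gives $b(3n)\le Ku(n)+b(n)^2$. So $b(n)=O(1/r(n))$ by (5), and the integrated bound follows from (8).

Finally let $h=\sum_{i\ge1}r(2^i)R^{2^i}1$. By (7), $c_0n\,\nu R^{2n}1\le u(n)$, so $\nu(h)<\infty$. Since $Rh\le h$, the first identity in (7) shows that $h<\infty$ π-almost everywhere. Where $h$ is finite, (8) gives the pointwise bound. □

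The second criterion replaces the drift condition. It uses one set which is easy to leave forwards in time and another which is easy to leave backwards in time. Let $P^*$ be the time reversal of $P$ with respect to its invariant probability π.

**LEMMA 2.2.** *Let $C,D_0,D_1$ partition the state space, and suppose the stationary chain never steps from $D_1$ to $D_0$. Put*

$$e(x)=P(x,D_0^c)\ \text{ on }D_0,\qquad e(x)=P^*(x,D_1^c)\ \text{ on }D_1.$$

*If $\pi\{x\notin C:e(x)<1/t\}=O(1/r(t))$, then $\mathsf P_\pi(\tau_C>n)=O(1/r(n))$.*

**PROOF.** Let $u_i(n)=\mathsf P_\pi(X_0,\dots,X_n\in D_i)$. A path avoiding $C$ consists of a stay in $D_0$ followed by a stay in $D_1$, either of which may be empty. Thus

$$\mathsf P_\pi(\tau_C>2n+2)\le u_0(n)+u_1(n).$$

On $\{X_j\in D_0\}$ we have $\mathsf E[\mathbb 1_{D_0}(X_{j+1})\exp(e(X_j))\mid\mathcal F_j]\le1$. Therefore

$$\mathsf P_\pi\Big(X_0,\dots,X_{2n}\in D_0,\ \sum_{j=n}^{2n-1}e(X_j)\ge N\Big)\le \exp(-N)\,u_0(n).$$

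If the sum is less than $N$, at least half of its terms are less than $2N/n$. Stationarity and Markov's inequality give

$$u_0(2n)\le \exp(-N)\,u_0(n)+2\pi\{x\in D_0:e(x)<2N/n\}.$$

Now (5) applies. The same argument for the reversed chain bounds $u_1$. □

We also use the minimax theorem of Fan (1953) in the following form. Let $\mathcal K$ be compact and convex, let $\mathcal Y$ be convex, and let $\Phi:\mathcal K\times\mathcal Y\to\mathbb R$ be affine in each variable and continuous in the first. Then $\max_{\mathcal K}\inf_{\mathcal Y}\Phi=\inf_{\mathcal Y}\max_{\mathcal K}\Phi$.

## 3. Controlled chains and one bit of memory

Let $E$ be the state space, $\mathsf A$ the action space and $p$ a Markov kernel from $E\times\mathsf A$ to $E$. A probability μ on $E\times\mathsf A$ is *balanced* if its first marginal is π and $\mu p=\pi$.

Fix a set $\mathcal M$ of balanced measures which is closed under countable convex combinations. It may consist of one measure, of all balanced measures, or of those satisfying bounds on the means of nonnegative costs. The infimum in (3) is taken over $\mathcal M$.

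An *admissible run* is a process $(X_n,A_n)_{n\ge0}$ such that the law of $(X_n,A_n)$ belongs to $\mathcal M$ for every $n$, and

$$\mathsf P(X_{n+1}\in\cdot\mid X_0,A_0,\dots,X_n,A_n)=p(X_n,A_n;\cdot).$$

Nothing else is assumed about how the actions are chosen.

A *one-bit policy* consists of a set $C$, two kernels $\kappa_0,\kappa_1$ from $E$ to $\mathsf A$ and a function $\theta:E\to[0,1]$. From $(x,i)\in E\times\{0,1\}$ it draws $a\sim\kappa_i(x,\cdot)$ and then $y\sim p(x,a;\cdot)$. If $y\in C$, the bit is reset to $0$. If $y\notin C$, a $0$ becomes a $1$ with probability $\theta(y)$, and a $1$ remains a $1$.

The next lemma finds a part of μ which carries most of π to $C$.

**LEMMA 3.1.** *Let μ be balanced, $\pi(C)>0$, $t>0$ and $M=2t/\pi(C)$. There are functions $0\le f(x,a)\le\mathbb 1_{C^c}(x)$ and $0\le g\le\mathbb 1_{C^c}$ such that*

$$\pi(\mathbb 1_{C^c}-g)\le\varepsilon_\mu(t)/\pi(C)$$

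*and*

$$M\mu(fL\phi)=\pi(g\phi)\qquad\text{for all bounded }\phi\text{ vanishing on }C. \tag{9}$$

**PROOF.** Apply the minimax theorem, with the weak\* topologies for $f$ and $g$, to

$$\Phi=\pi(g)+M\mu(fL\phi)-\pi(g\phi).$$

The infimum over φ is $\pi(g)$ if (9) holds and $-\infty$ otherwise. The maximum over $(f,g)$ is

$$\pi\big(\mathbb 1_{C^c}(1-\phi)^+\big)+M\mu\big(\mathbb 1_{C^c}(L\phi)^+\big). \tag{10}$$

It suffices to bound (10) below by $\pi(C^c)-\varepsilon_\mu(t)/\pi(C)$.

By Jensen's inequality, $L(\phi^+)\le(L\phi)^+$. So replacing φ by $\phi^+$ does not increase (10), and we may assume $\phi\ge0$. Then $L\phi\le0$ on $C\times\mathsf A$. Since μ is balanced, $\mu(L\phi)=0$, and the second term of (10) equals

$$M\mu\big((L\phi)^-\big)=\tfrac12M\mu(|L\phi|).$$

Jensen's inequality also gives $-L(\phi\wedge1)\le(L\phi)^-$, so we may further assume $\phi\le1$. Now (10) equals

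$$\pi(C^c)-\pi(\phi)+t\mu(|L\phi|)/\pi(C).$$

As φ vanishes on $C$, we have $\pi(C)\pi(\phi)\le\pi(|\phi-\pi(\phi)|)\le t\mu(|L\phi|)+\varepsilon_\mu(t)$, which gives the required bound. □

**THEOREM 3.2.** (i) *Every admissible run satisfies $d(n)\ge\varepsilon(n)$ for all $n\ge1$.*

(ii) *Suppose $\mathcal M$ contains a measure $\lambda_0=\pi\otimes\kappa$ for which the kernel $P_0(x,\cdot)=\int\kappa(x,da)p(x,a;\cdot)$ is ψ-irreducible and aperiodic. Then there is a one-bit policy, with an invariant probability on $E\times\{0,1\}$, whose stationary run is admissible and which has the following property. For every rate function $r$ with $\varepsilon(t)=O(1/r(t))$, the chain on $E\times\{0,1\}$ converges at rate $r_2$.*

*Under the assumption in* (ii), *the largest order of an admissible run is therefore the order of ε, and this policy attains it.*

**PROOF.** (i) Let $\mu\in\mathcal M$ be the average of the laws of $(X_j,A_j)$, $j<n$. For $0\le\phi\le1$,

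$$\phi(X_0)-\mathsf E[\phi(X_n)\mid X_0]=\sum_{j<n}\mathsf E[L\phi(X_j,A_j)\mid X_0].$$

Hence $\pi(|\phi-\pi(\phi)|)\le n\mu(|L\phi|)+d(n)$, so $d(n)\ge\varepsilon_\mu(n)\ge\varepsilon(n)$.

(ii) *Construction.* Choose $C$ as in (6) for $P_0$. For $k\ge1$ choose $\lambda_k\in\mathcal M$ with

$$\varepsilon_{\lambda_k}(2^k)\le\varepsilon(2^k)+2^{-k^2}.$$

Let $f_k,g_k,M_k$ be given by Lemma 3.1 for $\lambda_k$ and $t=2^k$. With $w_0=1/2$ and $w_k=1/(2k(k+1))$, put

$$\mu=\sum_{k\ge0}w_k\lambda_k,\qquad\mu_1=\sum_{k\ge1}w_kf_k\lambda_k,\qquad\mu_0=\mu-\mu_1,\qquad s=\sum_{k\ge1}\frac{w_kg_k}{M_k}.$$

Then $\mu\in\mathcal M$ and $\mu_0\ge\lambda_0/2$. Disintegrate $\mu_i=\pi_i\otimes\kappa_i$, choosing a version with $\kappa_0\ge\kappa/2$ everywhere. We have $\pi_0+\pi_1=\pi$ and $\pi_1(C)=0$. By (9) and $\mu p=\pi$,

$$\mu_1p=\pi_1-s\pi,\qquad\mu_0p=\pi_0+s\pi\qquad\text{on }C^c. \tag{11}$$

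In particular $s\pi\le\pi_1\le\pi/2\le\pi_0$. Define

$$\theta=\frac{s}{s+d\pi_0/d\pi}.$$

Then $s\le\theta\le1/2$ almost everywhere, and we take $\theta\le1/2$ everywhere. This specifies the policy, without reference to $r$.

*Invariance.* Let $\hat\pi=\pi_0\otimes\delta_0+\pi_1\otimes\delta_1$, and take one step from $\hat\pi$. Outside $C$, the mass arriving with bit $0$ is $\pi_0+s\pi$, of which exactly $s\pi$ is switched. The mass arriving with bit $1$ is $\pi_1-s\pi$. On $C$ the total arriving mass is $\pi=\pi_0$, and all of it receives bit $0$. So $\hat\pi$ is invariant, and under it $(X_n,A_n)$ has law μ.

*Rate.* We have $s\ge c2^{-k}k^{-2}$ on $\{g_k\ge1/2\}$, and

$$\pi\{x\notin C:g_k(x)<1/2\}\le2\big(\varepsilon(2^k)+2^{-k^2}\big)/\pi(C)=O(1/r(2^k)).$$

For large $t$, take the largest $k$ with $c2^{-k}k^{-2}\ge1/t$. This gives

$$\pi\{x\notin C:s(x)<1/t\}=O(1/r_2(t)). \tag{12}$$

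We apply Lemma 2.2 with $D_i=C^c\times\{i\}$. There are no steps from $D_1$ to $D_0$. By (11), $e(x,1)=d(s\pi)/d\pi_1\ge s(x)$ for $\pi_1$-almost every $x$.

For $t\ge2$ let $N=\{y\notin C:s(y)<2/t\}$. A move from $D_0$ to a state outside $N$ leaves $D_0$ with probability at least $2/t$. Hence $e(x,0)<1/t$ forces the next state to lie in $N$ with probability more than $1/2$, and so

$$\pi_0\{x\notin C:e(x,0)<1/t\}\le2\mu_0p(N)\le2\pi(N).$$

By (12) and Lemma 2.2, the stationary hitting time of $C\times\{0\}$ has tail $O(1/r_2(n))$.

Finally, since $\kappa_0\ge\kappa/2$ and $\theta\le1/2$, the transitions within $E\times\{0\}$ dominate $P_0/4$. Thus $C\times\{0\}$ satisfies (6), with $\nu\otimes\delta_0$ and a smaller δ. Proposition 2.1 completes the proof. □

A *lift* of a kernel $P$ is a stationary Markov chain on a larger space whose projection $(X_n)$ to $E$ has $(X_0,X_1)\sim\pi\otimes P$. Its order is that of the projection.

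**COROLLARY 3.3.** *Let $P$ be ψ-irreducible and aperiodic with invariant probability π.*

(a) *The order of $P$ is the supremum of $\alpha/(1-\alpha)$ over the $0\le\alpha<1$ for which, for some $K$,*
$$\pi(|\phi-\pi(\phi)|)\le K\pi(|\phi-P\phi|)^\alpha,\qquad0\le\phi\le1.$$

(b) *Some lift on $E\times\{0,1\}$ has the largest order among all lifts of $P$.*

(c) *Suppose $P=N^{-1}\sum_{i=1}^NP_i$ is a random scan Gibbs sampler. Then the order in* (b) *is attained by a one-bit rule for choosing which of $P_1,\dots,P_N$ to apply next.*

**PROOF.** Optimizing over $t$ shows that (4) is equivalent to $\varepsilon_\mu(t)=O(t^{-\alpha/(1-\alpha)})$.

For (a), take a single action. The first coordinate of any one-bit chain is then a Markov chain with kernel $P$.

For (b), take $\mathsf A=E$, $p(x,a;\cdot)=\delta_a$ and $\mathcal M=\{\pi\otimes P\}$. Every lift gives an admissible run with $A_n=X_{n+1}$.

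For (c), take $p(x,i;\cdot)=P_i(x,\cdot)$, and let $\mathcal M$ consist of the product of π and the uniform law on actions. The function $P_i\phi$ is unchanged by a $P_i$-move, so

$$\pi(|\phi-P_i\phi|)\le\iint|\phi(x)-\phi(y)|\,\pi(dx)P_i(x,dy)\le2\pi(|\phi-P_i\phi|).$$

The functions ε in (b) and (c) therefore have the same order. □

## 4. Acceptance functions without memory

Let $Q$ be a proposal kernel and put $J=\pi\otimes Q$. A *sampler* is a process with $X_n\sim\pi$ for all $n$, such that the law of $(X_n,X_{n+1})$ is dominated by $J$ off the diagonal. This covers every π-preserving rule for accepting proposals from $Q$, whatever its memory. It also covers every lift of the Metropolis–Hastings chain.

An *acceptance function* $a:E\times E\to[0,1]$ defines the kernel $P_a$ which proposes $y\sim Q(x,\cdot)$ and moves there with probability $a(x,y)$. Define

$$\operatorname{per}(B)=\min\{J(B\times B^c),J(B^c\times B)\},\qquad\varepsilon_Q(t)=\sup_B\{\pi(B)\pi(B^c)-t\operatorname{per}(B)\}.$$

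As before, for $0\le\alpha<1$ the bound $\varepsilon_Q(t)=O(t^{-\alpha/(1-\alpha)})$ is equivalent to

$$\pi(B)\pi(B^c)\le K\operatorname{per}(B)^\alpha\qquad\text{for all }B. \tag{13}$$

The construction below requires the following assumption.

**(Q)** π is nonatomic, $Q(x,dy)=q(x,y)\pi(dy)$, and $\inf_{C\times C}q>0$ for some $C$ with $\pi(C)>0$.

Write $\pi_C=\pi(\cdot\mid C)$. A *marked path* is a sequence $(x_{-l},\dots,x_0,\dots,x_{l'})$ with $l,l'\ge1$, and $x_0$ is its mark. The *load* of a measure Γ on paths is the measure $\int\sum_i\delta_{(x_i,x_{i+1})}\,d\Gamma$ on $E\times E$. The next lemma is a max-flow min-cut argument; see Lovász (2021) for such theorems on measurable spaces.

**LEMMA 4.1.** *Assume* (Q) *and let $t>0$. There is a finite measure Γ on marked paths, absolutely continuous with respect to $\pi^{\otimes(l+l'+1)}$ for each $(l,l')$, such that:*

1. *the marginals of the first and last points are at most $\pi_C$;*
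2. *the load is at most $2tJ/\pi(C)$;*
3. *the mark has marginal $g\pi$, where $0\le g\le\mathbb 1_{C^c}$ and $\pi(\mathbb 1_{C^c}-g)\le2\varepsilon_Q(t)/\pi(C)$.*

**PROOF.** Put $M=t/\pi(C)$. Apply the minimax theorem to

$$\pi(g')+M\int f(x,y)\big(\phi(x)-\phi(y)\big)\,dJ-\pi(g'\phi)+\pi_C(h\phi),$$

where $f,g',h$ take values in $[0,1]$ and φ is bounded. With $B_v=\{\phi>v\}$, the maximum over $(f,g',h)$ is

$$\pi((1-\phi)^+)+M\int(\phi(x)-\phi(y))^+dJ+\pi_C(\phi^+),$$

which is at least

$$\int_0^1\big[\pi(B_v^c)+M\operatorname{per}(B_v)+\pi_C(B_v)\big]\,dv.$$

For every $B$,

$$\pi(B)-\pi_C(B)\le\pi(B)\pi_C(B^c)\le\pi(B)\pi(B^c)/\pi(C).$$

So the integrand is at least $1-\varepsilon_Q(t)/\pi(C)$. We obtain $F=MfJ$, $g'$ and $h$ with $\pi(1-g')\le\varepsilon_Q(t)/\pi(C)$ and

$$\zeta:=F(\cdot\times E)+h\pi_C=F(E\times\cdot)+g'\pi.$$

Write $F=\zeta\otimes S$, with $S$ sub-Markov and $S(x,\cdot)\ll\pi$. Start a walk from $g'\pi$, move it by $S$, and stop it with the complementary probability. Since $\zeta=g'\pi+\zeta S$, its occupation measure $\sum_j(g'\pi)S^j$ is at most the finite measure ζ. Hence the walk stops, its load is at most $F$, and its last point has marginal at most $h\pi_C$.

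The same argument for the transpose of $J$ gives a function $g''$ and a second walk. Put $g=\mathbb 1_{C^c}(g'\wedge g'')$ and draw $x_0$ from $g\pi$. Run the two walks independently from $x_0$, and reverse the second one to form the part of the path before the mark. □

**THEOREM 4.2.** (i) *For any $Q$, every sampler satisfies $d(n)\ge\varepsilon_Q(n)$.*

(ii) *Assume* (Q). *There is an acceptance function $a$ such that $P_a$ preserves π and converges at rate $r_6$ for every rate function $r$ with $\varepsilon_Q(t)=O(1/r(t))$.*

*Under* (Q), *the chain $P_a$ therefore has the largest order among all samplers. This order is the supremum of $\alpha/(1-\alpha)$ over the exponents $0\le\alpha<1$ for which (13) holds.*

**PROOF.** (i) Since $X_j$ and $X_{j+1}$ have the same law, the probabilities of entering and of leaving $B$ at step $j$ are equal. Both are thus at most $\operatorname{per}(B)$. Hence

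$$\pi(B)\pi(B^c)-d(n)\le\mathsf P(X_0\notin B,\ X_n\in B)\le n\operatorname{per}(B). \tag{14}$$

(ii) We store the bit in the fine structure of the state. The device resembles the purification of Dvoretzky, Wald and Wolfowitz (1951).

*Reweighting one scale.* Fix $k\ge1$ and take Γ from Lemma 4.1 with $t=2^k$. Discard all but finitely many pairs $(l,l')$, losing mass at most $2^{-k^2}$. Put $R_k=2(2k+1)^2$. Given functions $\chi,\chi':E\to[0,R_k]$, let $\Gamma'$ have density

$$\prod_{-l<i<0}\chi(x_i)\prod_{0<i<l'}\chi'(x_i)$$

with respect to Γ.

Let χ and $\chi'$ tend to $1$ in the weak\* topology. By Lemma A.1, the marginals of the first point, the mark and the last point converge in total variation to those of Γ. For the marginal of a step, bound the weights at its two endpoints by $R_k$ and apply Lemma A.1 to the remaining weights. This shows that the load of $\Gamma'$ is at most $R_k^2\Lambda$, where Λ converges in total variation to the load of Γ.

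Now delete every path which uses a step at which the load density of $\Gamma'$ exceeds that of $4R_k^22^kJ/\pi(C)$. Also delete every path whose first or last point lies where the corresponding marginal density exceeds that of $2\pi_C$. For nonnegative densities,

$$\int_{\{v>2v'\}}v\le2\int(v-v')^+.$$

The deleted mass therefore tends to $0$.

Consequently, if χ and $\chi'$ are close enough to $1$, the remaining measure $\Gamma_k$ has load at most $Kk^42^kJ$ and endpoint marginals at most $2\pi_C$. Its mark has marginal $g_k\pi$, where

$$\pi(|\mathbb 1_{C^c}-g_k|)\le2\varepsilon_Q(2^k)/\pi(C)+2\cdot2^{-k^2}. \tag{15}$$

By Lemma A.2 we can do this for all $k$ at once, using functions $\chi=\chi_{2k}$ and $\chi'=\chi_{2k+1}$ for which the sets $\{\chi_j>0\}$ are pairwise disjoint.

*The acceptance function.* Let $\sigma_k$ and $\sigma_k'$ be the marginals of the first and last points under $\Gamma_k$. The first marginal of the load of $\Gamma_k$ minus its second marginal is $\sigma_k-\sigma_k'$. Hence

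$$H_k=\operatorname{load}(\Gamma_k)+\sigma_k'\otimes\pi_C+\pi_C\otimes\sigma_k$$

has equal marginals. By (Q), $\pi_C\otimes\pi_C\le KJ$, so $H_k\le Kk^42^kJ$. For small $c>0$,

$$H=c\Big(\pi_C\otimes\pi_C+\sum_{k\ge1}2^{-k}k^{-6}H_k\Big)\le J.$$

Put $a=dH/dJ$. Since $H$ has equal marginals, $P_a$ preserves π. After removing a null set from $C$, the first term of $H$ gives (6) with $k=1$ and $\nu=\pi_C$.

*Rate.* Let

$$D_1=\bigcup_{k\ge1}\{\chi_{2k+1}>0\}\setminus C,\qquad D_0=E\setminus(C\cup D_1).$$

On $\Gamma_k$-almost every path, the points before the mark lie in $C\cup D_0$ and those after it lie in $C\cup D_1$. Wherever the mark lies, there is no step from $D_1$ to $D_0$. Thus $H(D_1\times D_0)=0$.

A mark in $D_0$ is followed by a point outside $D_0$, and a mark in $D_1$ is preceded by a point outside $D_1$. So the function $e$ of Lemma 2.2 satisfies

$$e\ge c2^{-k}k^{-6}g_k\qquad\text{almost everywhere on }C^c,\text{ for each }k.$$

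As in (12), it follows from (15) that $\pi\{x\notin C:e(x)<1/t\}=O(1/r_6(t))$. Lemma 2.2 and Proposition 2.1 finish the proof. □

The lower bound also applies to pointwise rates. Suppose a sampler is the projection of a stationary Markov chain whose distance to equilibrium is $O(1/r(n))$ from almost every point. This bound is uniform on a set of probability at least $3/4$. For $\pi(B)\le1/2$, the second inequality in (14) then gives $\pi(B)-K/r(n)\le4n\operatorname{per}(B)$. Hence $\varepsilon_Q(t)=O(1/r(t))$.

When the optimal order exceeds $1$, the chains of Theorems 3.2 and 4.2 have summable mixing coefficients. In stationarity they then satisfy the central limit theorem for every bounded function, possibly with zero variance [Ibragimov (1962)].

Both constructions use global knowledge of π. They determine what can be achieved and do not supply a practical algorithm. We do not know whether the logarithmic factors can be removed.

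## 5. Examples

For a stationary reversible chain and $0\le f\le1$, the spectral theorem and the inequality $1-\lambda^n\le n(1-\lambda)$ on $[-1,1]$ give

$$d(n)\ge\operatorname{Cov}\big(f(X_0),f(X_n)\big)\ge\operatorname{Var}_\pi(f)-\frac n2\,\mathsf E_\pi\big[(f(X_1)-f(X_0))^2\big]. \tag{16}$$

We use this with $f_R(x)=\min\{1,(|x|/R-1)^+\}$.

**EXAMPLE 5.1.** Consider the Gibbs sampler on the ridge $\{(i,j)\in\mathbb N_0^2: j\in\{i,i+1\}\}$. Index the states by $x=i+j\in\mathbb N_0$, and let $\pi(x)\propto(1+x)^{-1-\gamma}$ with $\gamma>0$. The action is the choice of coordinate, and $\mathcal M$ consists of all balanced measures.

For the random scan measure μ, the quantity $v=\sum_x\pi(x)|\phi(x+1)-\phi(x)|$ is at most $K\mu(|L\phi|)$. Since $\pi((x,\infty))\le K(1+x)\pi(x)$, we have for $0\le\phi\le1$ and $R\ge1$

$$\pi(|\phi-\pi(\phi)|)\le2\pi(|\phi-\phi(0)|)\le K(Rv+R^{-\gamma}).$$

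So $\varepsilon(t)=O(t^{-\gamma})$. Taking $\phi=\mathbb 1_{(R,\infty)}$, with $R$ a large multiple of $t$, gives the matching lower bound. By Theorem 3.2 a one-bit scan rule has order γ.

Any memoryless time-homogeneous scan rule preserving π gives a birth and death chain, which is reversible. In (16), $f_R$ has variance at least $cR^{-\gamma}$ and mean square increment at most $KR^{-\gamma-2}$. Taking $R$ to be a large multiple of $\sqrt n$ shows that the order is at most $\gamma/2$. The bit in Theorem 3.2 is therefore necessary.

**EXAMPLE 5.2.** Let π have a density on $\mathbb R^m$ bounded above and below by multiples of $(1+|x|)^{-m-\gamma}$, $\gamma>0$. The proposal is $x+Z$. Either $Z$ has a density comparable to $(1+|z|)^{-m-\eta}$ with $\eta>0$, or $Z$ is a nondegenerate Gaussian and we put $\eta=\infty$. Metropolis algorithms of this type were studied by Jarner and Roberts (2007).

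**PROPOSITION 5.1.** *In this setting the best order of a sampler is $\gamma/\min(\eta,1)$, and an acceptance function attains it. Every π-reversible acceptance function has order at most $\gamma/\min(\eta,2)$.*

**PROOF.** Assumption (Q) holds with $C$ a ball. Put $\omega=\min(\eta,1)$. For $B=\{|x|>R\}$ we have $\pi(B)\ge cR^{-\gamma}$ and

$$\operatorname{per}(B)\le\mathsf E\big[\pi\{x:R<|x|\le R+|Z|\}\big]\le KR^{-\gamma}\,\mathsf E\min(1,|Z|/R)=R^{-\gamma-\omega+o(1)}.$$

So (13) requires $\alpha\le\gamma/(\gamma+\omega)$.

Conversely, let $B$ be arbitrary, and let $p_k$ be the proportion of the cube $T_k=[-2^k,2^k]^m$ which it occupies. We claim that

$$\operatorname{per}(B)\ge c2^{-k(\gamma+\omega)}p_k(1-p_k). \tag{17}$$

The target density is at least $c2^{-k(m+\gamma)}$ on $T_k$. If $\eta<1$, the increment density between points of $T_k$ is at least $c2^{-k(m+\eta)}$, and (17) follows.

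If $\eta\ge1$, divide $T_k$ into $N^m$ unit cubes, where $N=2^{k+1}$. Let $b_i$ be the proportion of cube $i$ occupied by $B$. Join each pair of cubes by a path which changes one coordinate at a time, and use

$$b_i(1-b_l)\le b_i(1-b_j)+b_j(1-b_l).$$

Each directed edge lies on at most $N^{m+1}$ of these paths. Hence

$$p_k(1-p_k)\le N^{1-m}\sum b_i(1-b_j),$$

where the sum is over ordered pairs of equal or adjacent cubes. The increment density is bounded below between such cubes, and the sum is unchanged when $B$ is replaced by $B^c$. This proves (17).

We may assume $p_0\le1/2$. Since

$$p_{k+1}-p_k\le p_{k+1}(1-p_k)\le2^mp_{k+1}(1-p_{k+1}),$$

(17) gives $p_k\le K2^{k(\gamma+\omega)}\operatorname{per}(B)$. Therefore

$$\pi(B)\le K\sum_{k\ge0}2^{-k\gamma}\min\{1,2^{k(\gamma+\omega)}\operatorname{per}(B)\}\le K\operatorname{per}(B)^{\gamma/(\gamma+\omega)}.$$

The first assertion follows from Theorem 4.2.

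For a reversible rule, the symmetry of the law of $(X_0,X_1)$ bounds the mean square increment of $f_R$ by $2\pi(|x|>R)\,\mathsf E\min(1,|Z|^2/R^2)$. Take $R=n^{1/\eta'}$ in (16), where $0<\eta'<\min(\eta,2)$. Then $d(n)\ge cn^{-\gamma/\eta'}$ for large $n$. □

**EXAMPLE 5.3.** For the independence sampler, $Q(x,\cdot)=Q$ with $q=dQ/d\pi>0$. Here

$$\pi(B)\pi(B^c)-tJ(B^c\times B)=\pi(B^c)\int_B(1-tq)\,d\pi.$$

This is at most $\pi(q\le1/t)$. Taking $B=\{q\le1/(2t)\}$ gives, for large $t$,

$$\tfrac14\,\pi\big(q\le1/(2t)\big)\le\varepsilon_Q(t)\le\pi(q\le1/t).$$

So the tail condition in Theorem 5.3 of Jarner and Roberts (2002) is exactly the isoperimetric inequality (13). If $\pi(q\le u)$ is comparable to $u^\beta$ as $u\to0$, their results give every order below β. By Theorem 4.2(i) and the remark following its proof, no sampler using these proposals has order above β.

**EXAMPLE 5.4.** Theorem 3.2 has no analogue for geometric ergodicity. On $\mathbb N_0$ let

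$$P(0,j)=2^{-j-1}\quad(j\ge0),\qquad P(j,0)=1/j=1-P(j,j)\quad(j\ge1).$$

The lift which uses a counter to remain at $j$ for exactly $j$ steps is geometrically ergodic.

Consider instead a lift with $N<\infty$ copies. Let $S_j$ be its transition matrix restricted to the copies of $j\ge1$ having positive stationary mass, and let $\rho_j$ be the spectral radius of $S_j$. Suppose $\rho_j<1$ and put $G=(I-S_j)^{-1}$. The mean sojourn at $j$ is the stationary mass divided by the entrance flux, which equals $j$. Since $G(u,v)\le G(v,v)$,

$$j\le\operatorname{tr}G\le N/(1-\rho_j).$$

Thus $\rho_j\ge1-N/j$ in all cases. The stationary probability of avoiding $0$ for $n$ steps is at least $c_j\rho_j^n$ for every $j$, with $c_j>0$, so it does not decay exponentially. Hence the lift is not geometrically ergodic [Meyn and Tweedie (1993), Chapter 15].

## APPENDIX

We prove the two lemmas used for Theorem 4.2. On bounded subsets of $L^\infty(\pi)$ the weak\* topology is induced by the norm $|\chi|_*=\sum_i2^{-i}|\pi(\chi v_i)|$, where $(v_i)$ is dense in the unit ball of $L^1(\pi)$.

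**LEMMA A.1.** *Let $v\in L^1(\pi^{\otimes N})$ and $j\le N$. If $\chi_1,\dots,\chi_j$ remain uniformly bounded and tend to $1$ in the weak\* topology, then*

$$\int v\prod_{i\le j}\chi_i(x_i)\pi(dx_i)\longrightarrow\int v\prod_{i\le j}\pi(dx_i)\qquad\text{in }L^1(\pi^{\otimes(N-j)}).$$

**PROOF.** This is immediate for finite sums of products of functions of one variable. Such sums are dense in $L^1$, and the operators involved are uniformly bounded. □

**LEMMA A.2.** *Let π be nonatomic and let $\epsilon_j>0$, $j\ge2$. There are functions $0\le\chi_j\le2j^2$ with $|\chi_j-1|_*<\epsilon_j$ such that the sets $\{\chi_j>0\}$ are pairwise disjoint.*

**PROOF.** Identify $(E,\pi)$, modulo null sets, with $[0,1]$ and Lebesgue measure. Let $G_j$ be the set where the fractional part of $N_jx$ is less than $j^{-2}$. As the integer $N_j$ tends to infinity, $\mathbb 1_{G_j}\to j^{-2}$ in the weak\* topology. Put

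$$\chi_{j,i}=j^2\mathbb 1_{G_j}\prod_{j<l\le i}\frac{1-\mathbb 1_{G_l}}{1-l^{-2}},\qquad i\ge j.$$

Since $\prod_{l\ge2}(1-l^{-2})=1/2$, we have $\chi_{j,i}\le2j^2$. Choose $N_2,N_3,\dots$ successively so that

$$|\chi_{i,i}-1|_*<\epsilon_i/2,\qquad|\chi_{j,i}-\chi_{j,i-1}|_*<2^{-i}\epsilon_j\quad(2\le j<i).$$

The bounded pointwise limit $\chi_j=\lim_i\chi_{j,i}$ then satisfies $|\chi_j-1|_*<\epsilon_j$. It is positive only on $G_j\setminus\bigcup_{l>j}G_l$, and these sets are disjoint. □
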